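# The sample complexity of density estimation with unconstrained neural generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to learn, in Jensen–Shannon (JS) divergence, the law generated by a neural network with unrestricted weights. The network need not be invertible, and its law need not have a density. Consider ReLU generators with $W$ parameters, depth $L$ and a uniform or Gaussian latent vector of dimension $k$. We construct discriminators for which the vanilla GAN has error $O(\Delta_{\mathcal G}+Wk(L\log W+\log n)/n)$ for every target, where $\Delta_{\mathcal G}$ is the approximation error of the generators. The factor $k$ is necessary. For uniform latents and fully connected networks of width $w\ge Ck$, depth $L\ge C$ and output dimension at most $w$, the minimax risk is at least of order $\min\{1,WkL\log(w/k)/n\}$. Some sparse architectures of constant depth require of order $W^2$ observations, although $O(W\log W)$ suffice when the latents are observed. For networks of size $S$ with products and Pfaffian activations, such as tanh, we obtain the polynomial bound $O(\Delta_{\mathcal G}+(S^4+S^2\log n)/n)$. The discriminators are explicit, but they are not small networks, and we make no claim of computational efficiency.

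**Keywords and phrases:** generative model, Jensen–Shannon risk, latent dimension, minimax lower bound, Pfaffian function.

## 1. Introduction

In supervised learning, the sample complexity of a neural network is controlled by its architecture alone. A ReLU network with $W$ parameters and depth $L$ has VC dimension $O(WL\log W)$, and this is nearly tight [Bartlett et al., 2019]. A sigmoidal network of size $S$ has VC dimension $O(S^4)$ [Karpinski and Macintyre, 1997]. Finiteness is known for all o-minimal architectures [Kratsios et al., 2026]. None of these results restricts the weights.

Guarantees for generative networks in a strong divergence are more conditional. Belomestny et al. [2021], improving on Biau et al. [2020], proved that the vanilla GAN of Goodfellow et al. [2014] has a stochastic JS error of order $(\text{number of parameters})\cdot\log n/n$. They require every generator in the class to be a smooth, uniformly well-conditioned bijection. The later version of their work [Puchkin et al., 2024] has an oracle inequality that asks instead for densities that are uniformly Lipschitz in the weights. An ordinary network satisfies neither condition. It folds and collapses the latent space, and an arbitrarily small change of the weights can make the new law singular with respect to the old one.

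We ask what the sample complexity is when only the architecture is fixed. It turns out to be polynomial, and it can be much larger than both the number of parameters and the VC dimension.

**Model.** Let $X_1,\dots,X_n$, $n\ge2$, be i.i.d. with an arbitrary law $P^*$ on $\mathbb R^d$. Independently, let $Y_1,\dots,Y_n$ be i.i.d. with a known density $\phi$ on $\mathbb R^k$. An architecture defines maps $g_\theta:\mathbb R^k\to\mathbb R^d$, $\theta\in\mathbb R^W$, and $P_\theta$ denotes the law of $g_\theta(Y_1)$. Training is over a nonempty set $\Theta\subseteq\mathbb R^W$. The main case is $\Theta=\mathbb R^W$; smaller sets allow tied or frozen weights. Put
$$
\mathcal L_n(\theta,D)=\frac1{2n}\sum_{i=1}^n\log D(X_i)+\frac1{2n}\sum_{i=1}^n\log\bigl(1-D(g_\theta(Y_i))\bigr).
$$
Given a class $\mathcal D$, a vanilla GAN estimate is any measurable $\hat\theta\in\Theta$ such that
$$
\sup_{D\in\mathcal D}\mathcal L_n(\hat\theta,D)\le\inf_{\theta\in\Theta}\sup_{D\in\mathcal D}\mathcal L_n(\theta,D)+\frac1n. \tag{1}
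$$
We write $\Delta_{\mathcal G}=\inf_{\theta\in\Theta}\mathrm{JS}(P_\theta,P^*)$.

**Contributions.**

- For uniform or Gaussian latents and a suitable class $\mathcal D$, we prove an oracle inequality with no condition on the weights or on $P^*$ (Theorem 1). It has no discriminator approximation term. Its complexity term is $Wk(L\log W+\log n)$ for ReLU networks and $S^4+S^2\log n$ for Pfaffian networks.
- For uniform latents and ReLU networks that are sufficiently deep and wide, we prove a lower bound containing the same factor $k$ (Theorem 2). The two bounds agree up to constants in the range stated in (5).
- For targets generated from the uniform law by a well-conditioned $(1+\beta)$-smooth diffeomorphism of the cube, unconstrained ReLU generators attain the rate $n^{-2\beta/(2\beta+d)}$ up to logarithms (Theorem 3).

**Notations.** We write $Ph=\int h\,dP$. The total variation norm of a signed measure is $\|\cdot\|$, and $\mathscr H^r$ is the $r$-dimensional Hausdorff measure. For finite measures with densities $p,q$ with respect to a common measure, let
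$$
\mathrm{LC}(P,Q)=\int\frac{(p-q)^2}{p+q}
$$
be Le Cam's divergence. On probability measures, $\mathrm{LC}/4\le\mathrm{JS}\le\mathrm{LC}$. Moreover, LC lies between $\int(\sqrt p-\sqrt q)^2$ and twice this quantity, so it satisfies the triangle inequality up to a factor 4. By Young's inequality, for $c>0$,
$$
|(P-Q)h|\le c\,(P+Q)h^2+\frac{\mathrm{LC}(P,Q)}{4c}. \tag{2}
$$
The letter $C$ and the symbol $\lesssim$ stand for constants that may change from line to line.

Analytic functions $f_1,\dots,f_\ell$ on $\mathbb R^M$ form a *Pfaffian chain* if every partial derivative of $f_j$ is a polynomial in $x,f_1,\dots,f_j$. A *Pfaffian function* is a polynomial in $x,f_1,\dots,f_\ell$. Its *degrees* are the degrees of all these polynomials.

## 2. Assumptions

**Assumption A$\phi$.** The latent law is uniform on $[0,1]^k$ or standard Gaussian on $\mathbb R^k$.

In the first case put $A=1$ and $\mathsf Y=[0,1]^k$. In the second put $A=\sqrt{2\log(2kn)}$ and $\mathsf Y=[-A,A]^k$. In both cases $\mathbb P(Y_1\notin\mathsf Y)\le1/n$.

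A network is a directed acyclic graph with $k$ inputs, each having an outgoing edge. A unit applies an activation to an affine function of its predecessors. The weights and biases of these affine functions form $\theta$. The $d$ output units have the identity activation. We consider two kinds of architecture.

**Assumption AR.** The hidden units are ReLU units arranged in $L\ge1$ layers, and edges may skip layers. We set
$$
E=k(L\log W+\log n),\qquad \mathcal C=WE,\qquad B=(W+1)^L.
$$

**Assumption AP.** Each hidden unit either multiplies two earlier values or has one of the following activations: the identity, ReLU, the threshold $\mathbb 1\{t>0\}$, or a member of a fixed finite list of Pfaffian functions on $\mathbb R$. The number of nodes plus the number of edges is $S$. We set
$$
E=S^3+S\log n,\qquad \mathcal C=SE,\qquad B=2^{CS^2},
$$
where $C$ is sufficiently large in terms of the list.

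**Remark 1.** The list may contain $\exp$, $\tanh$, $\operatorname{erf}$, softplus and $(1+t^2)^{-1/2}$. Together with products and frozen weights, these give ReQU, GELU, softmax attention and regularized layer normalization.

We now construct the discriminators.

*Patterns.* The pattern $\sigma$ of $(\theta,y)$ records which ReLU and threshold units have a positive argument. Given $\sigma$, replace the $m$-th such unit by $t\mapsto\sigma_mt$ or by the constant $\sigma_m$, respectively. The resulting network has an analytic output $g_\sigma(\theta,y)$ and analytic arguments $a_{\sigma,m}(\theta,y)$. By induction along the graph, $(\theta,y)$ has pattern $\sigma$ if and only if $\mathbb 1\{a_{\sigma,m}(\theta,y)>0\}=\sigma_m$ for all $m$.

Under AR, these functions are affine in $y$ and polynomial of total degree at most $L+2$. Under AP, for each $\sigma$ they are Pfaffian in $(\theta,y)$, with a common chain of length $O(S)$ and degrees $2^{O(S)}$. This follows from the chain rule, since each unit adds a bounded number of functions to the chain.

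*Types.* For $I\subseteq\{1,\dots,k\}$, let $\partial_Ig_\sigma$ consist of the columns of $\nabla_yg_\sigma$ indexed by $I$. Put
$$
J_{\sigma,I}=\det(\partial_Ig_\sigma^\top\partial_Ig_\sigma)^{1/2},\qquad J_{\sigma,\emptyset}=1.
$$
Suppose that $(\theta,y)$ has pattern $\sigma$ and that $\nabla_yg_\sigma(\theta,y)$ has rank $r$. We call $r$ the *rank* of the point. Its *type* is $(\sigma,I)$, where $I$ is the lexicographically first maximizer of $J_{\sigma,I}(\theta,y)$ among sets of size $r$. The maximum is positive and is denoted by $J(\theta,y)$.

*Marked points.* Let $T=\lceil6k^2Bn\rceil$ and $\omega=(\theta,\zeta)\in\mathbb R^W\times[0,1/T)^k$. A point $y\in\mathsf Y$ of type $(\sigma,I)$ is *marked* if $y_j\in\zeta_j+T^{-1}\mathbb Z$ for all $j\notin I$. Define
$$
s_{\omega,r}(x)=T^{r-k}\sum_{\substack{y\text{ marked, of rank }r\\ g_\theta(y)=x}}\frac{\phi(y)}{J(\theta,y)}.
$$
This sum has finitely many terms (Appendix A.2).

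Given $\omega,\omega'$, let $r(x)$ be the least $r$ with $s_{\omega,r}(x)+s_{\omega',r}(x)>0$, and put
$$
f_{\omega,\omega'}(x)=\frac1{16}\,\frac{s_{\omega,r(x)}(x)-s_{\omega',r(x)}(x)}{s_{\omega,r(x)}(x)+s_{\omega',r(x)}(x)}.
$$
If there is no such $r$, put $f_{\omega,\omega'}(x)=0$. Let $\mathcal F$ be the set of all these functions, and let
$$
\mathcal D=\{(1+f)/2:\ f\in\mathcal F\}. \tag{3}
$$
This class depends only on the architecture, $\phi$ and $n$. Its members are jointly Borel in $(\omega,\omega',x)$, so the suprema used below are universally measurable.

## 3. Main results

**Theorem 1.** *Assume A$\phi$ and either AR or AP, and let $\mathcal D$ be given by (3). For every law $P^*$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, the estimate (1) satisfies*
$$
\mathrm{JS}(P_{\hat\theta},P^*)\lesssim\Delta_{\mathcal G}+\frac{\mathcal C+\log(1/\delta)}{n}. \tag{4}
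$$
*Under AR, $\mathcal C=Wk(L\log W+\log n)$ and the hidden constant is absolute. Under AP, $\mathcal C=S^4+S^2\log n$ and the constant depends only on the list of activations.*

The closest results are Theorem 1 of Belomestny et al. [2021] and Theorem 1 of Puchkin et al. [2024]. They apply to general discriminator classes and have leading constant one, which (4) does not. On the other hand, they need the regularity conditions recalled in the introduction, and they contain a discriminator approximation error.

Polynomial guarantees in strong divergences were known for invertible networks [Bai et al., 2019; Liang, 2021], one-layer ReLU generators [Wu et al., 2019] and Gaussian mixtures [Ashtiani et al., 2020]. Theorem 1 covers arbitrary depth and arbitrary weights. Under AP, its exponent 4 is the same as in the supervised bound of Karpinski and Macintyre [1997].

Building tests from pairs of model densities is an idea of Yatracos [1985]. Bounded transforms of likelihood ratios underlie the $\rho$-estimators of Baraud et al. [2017]. The difficulty here is that the likelihood of a generator is an integral over its fibres, so VC bounds for networks do not apply to it. Propositions 1 and 2 below address this.

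The functions in (3) may be very expensive to evaluate. Some such cost appears unavoidable. Under a cryptographic assumption, polynomial-size ReLU discriminators with polynomial Lipschitz constant and bit complexity fail to expose certain constant-depth generators [Chen et al., 2022].

To state the lower bound, define the minimax risk of an architecture by
$$
\mathcal R_n=\inf_{\hat P}\sup_{\theta\in\mathbb R^W}\mathbb E_\theta\,\mathrm{JS}(\hat P,P_\theta).
$$
The infimum is over all estimators based on $n$ observations from $P_\theta$.

**Theorem 2.** *Let the latent law be uniform. There are absolute constants $c,C_0>0$ such that the following holds for all $k,n\ge1$ and $L\ge C_0$.*

*(a) The fully connected ReLU architecture with $L$ hidden layers of width $w\ge C_0k$ and output dimension $d\le w$, which has $W\asymp w^2L$ parameters, satisfies*
$$
\mathcal R_n\ge c\min\Bigl\{1,\frac{WkL\log(w/k)}n\Bigr\}.
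$$

*(b) For every $W\ge C_0kL$, there is a ReLU architecture with $k$ inputs, one output, at most $W$ parameters and at most $L$ hidden layers such that*
$$
\mathcal R_n\ge c\min\Bigl\{1,\frac{WkL\log(W/(kL))}n\Bigr\}.
$$

Integrating the tail bound (4) shows that, in the setting of (a),
$$
\mathcal R_n\asymp\min\Bigl\{1,\frac{WkL\log W}{n}\Bigr\}\qquad\text{whenever } k\le w^{0.99},\quad L\le w,\quad n\le W^L. \tag{5}
$$
In this range the vanilla GAN is minimax optimal up to an absolute constant.

The factor $k$ is the price of not observing the latents. Suppose that the pairs $(Y_i,g_{\theta^*}(Y_i))$ were available. The sets $\{y:g_\theta(y)\ne g_{\theta^*}(y)\}$ are positivity sets of ReLU networks with $O(W)$ parameters and $O(L)$ layers. By Bartlett et al. [2019] and the realizable VC bound, $O(WL\log W)$ pairs then suffice for any fixed accuracy in total variation, and hence in JS divergence. For constant $L$ and $k\asymp W$, this is $O(W\log W)$ pairs, whereas part (b) requires of order $W^2$ unlabelled observations.

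In particular, a bound of order $W\log n/n$ with an absolute constant is false for unconstrained networks. The hard laws in the proof are total variation limits of model laws, and their only nonzero coordinate has a density on $[0,1]$ with values in $[1/2,5/2]$.

Our last result returns to nonparametric estimation.

**Theorem 3.** *Let $k=d$, $\beta>0$, and let the latent law be uniform. Let $P^*$ be the law of $g^*(Y_1)$, where $g^*$ is a bijection of $[0,1]^d$ onto itself with Hölder norm of order $1+\beta$ at most $H$. Suppose that the singular values of $\nabla g^*$ lie in $[\Lambda^{-1},\Lambda]$. There is a ReLU architecture, depending only on $n,d,\beta,H,\Lambda$, for which the estimate (1) with $\Theta=\mathbb R^W$ and the class (3) satisfies, with probability at least $1-\delta$,*
$$
\mathrm{JS}(P_{\hat\theta},P^*)\lesssim\Bigl(\frac{\log^3n}{n}\Bigr)^{2\beta/(2\beta+d)}+\frac{\log(1/\delta)}n.
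$$
*The hidden constant depends only on $d,\beta,H,\Lambda$.*

Up to logarithms, this is the rate of Theorem 2 in Belomestny et al. [2021]. There, the trained network is restricted to be smooth, invertible and well conditioned. Here only the target has these properties, and the discriminators (3) take the place of neural ones.

## 4. Proofs of the main results

### Proof of Theorem 1

**Step 1.** We first show that $\mathcal F$ separates any two model laws. Define
$$
\widetilde P_\omega(dx)=\sum_r s_{\omega,r}(x)\,\mathscr H^r(dx).
$$

**Proposition 1.** *For every $\theta$ there is $\zeta\in[0,1/T)^k$ such that $\|\widetilde P_{\theta,\zeta}-P_\theta\|\le2/n$.*

The proof is in Appendix A.1. Given $\theta,\theta'$, choose $\omega,\omega'$ by Proposition 1 and let $f=f_{\omega,\omega'}$.

The set $\{x:r(x)=r\}$ lies in finitely many Lipschitz images of bounded subsets of $\mathbb R^r$. It therefore has finite $\mathscr H^r$-measure and is $\mathscr H^{r'}$-null for $r'>r$. Consequently, $s_{\omega,r(x)}(x)$ and $s_{\omega',r(x)}(x)$ are the densities of $\widetilde P_\omega$ and $\widetilde P_{\omega'}$ with respect to $\sum_r\mathscr H^r|_{\{r(x)=r\}}$. It follows that
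$$
(\widetilde P_\omega-\widetilde P_{\omega'})f-8(\widetilde P_\omega+\widetilde P_{\omega'})f^2=\tfrac1{32}\mathrm{LC}(\widetilde P_\omega,\widetilde P_{\omega'}).
$$
The function $(a-b)^2/(a+b)$ is 3-Lipschitz in each nonnegative argument, and $|f|\le1/16$. Hence
$$
(P_\theta-P_{\theta'})f-8(P_\theta+P_{\theta'})f^2\ge\tfrac1{32}\mathrm{LC}(P_\theta,P_{\theta'})-C/n. \tag{6}
$$

**Step 2.** The stochastic error is controlled by the following entropy bound, proved in Appendix A.2.

**Proposition 2.** *On any $2n$ points, each of the classes $\mathcal F$ and $\{f\circ g_\vartheta:f\in\mathcal F,\ \vartheta\in\mathbb R^W\}$ has a $(1/n)$-net in the maximum norm of cardinality at most $\exp(C\mathcal C)$.*

The same bound holds for the squares of these functions. Apply Lemma 1 with $\kappa=1/100$ to the four classes, and put $\rho=C(\mathcal C+\log(1/\delta))/n$. Let $P_n$ be the empirical law of the $X_i$. With probability at least $1-\delta$, for all $f\in\mathcal F$,
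$$
\tfrac12P^*f^2-\rho\le P_nf^2\le2P^*f^2+\rho,\qquad |(P_n-P^*)f|\le\tfrac3{100}P^*f^2+\rho.
$$
On the same event, these inequalities hold for all $\theta$ with $(P_n,P^*)$ replaced by $(P_{\theta,n},P_\theta)$, where $P_{\theta,n}$ is the empirical law of the $g_\theta(Y_i)$. We work on this event.

Write
$$
F_n(\theta,f)=2\mathcal L_n\bigl(\theta,\tfrac{1+f}2\bigr)+2\log2=P_n\log(1+f)+P_{\theta,n}\log(1-f).
$$
For $|t|\le1/2$ we have $t-t^2\le\log(1+t)\le t-t^2/3$. Therefore
$$
F_n(\theta,f)\le(P^*-P_\theta)f-\tfrac18(P^*+P_\theta)f^2+C\rho\le2\,\mathrm{LC}(P^*,P_\theta)+C\rho, \tag{7}
$$
where the last step uses (2), and
$$
F_n(\theta,f)\ge(P^*-P_\theta)f-3(P^*+P_\theta)f^2-C\rho. \tag{8}
$$

**Step 3.** Fix $\theta\in\Theta$ and put $P=P_\theta$, $Q=P_{\hat\theta}$ and $\Delta=\mathrm{LC}(P^*,P)$. Apply (2) with $c=1$ to $f$ and to $f^2$, and use $f^4\le f^2/4$. This gives
$$
|(P^*-P)f|\le(P^*+P)f^2+\Delta/4,\qquad P^*f^2\le\tfrac53Pf^2+\Delta/3.
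$$
Substituting in (8), we obtain
$$
F_n(\hat\theta,f)\ge(P-Q)f-8(P+Q)f^2-2\Delta-C\rho.
$$
Now choose $f$ as in (6). By (1) and (7),
$$
\tfrac1{32}\mathrm{LC}(P,Q)-2\Delta-C\rho\le\sup_fF_n(\hat\theta,f)\le\sup_fF_n(\theta,f)+\frac2n\le2\Delta+C\rho.
$$
Thus $\mathrm{JS}(Q,P^*)\le4\,\mathrm{LC}(P,Q)+4\Delta\lesssim\mathrm{JS}(P_\theta,P^*)+\rho$. Taking the infimum over $\theta\in\Theta$ proves (4). $\square$

### Proof of Theorem 2

As in the bit-extraction bounds for the VC dimension [Bartlett et al., 2019], we store many bits in each weight. However, our network never reads the stored bits. It adds a uniform random number to the weight and reveals one binary digit of that random number. The $k$ latents produce the random digits in parallel, which is the source of the factor $k$.

**Step 1: a family of densities.** Let $p\ge1$, $q\ge16$ and $v\ge2$ be powers of two with $p\le kv$. Put $b=kq\log_2v$, let $b'$ be the largest power of two not exceeding $b/2$, and set
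$$
V=p^2qb'\ge128.
$$
With $u=k\log_2v$, we have $\log_2V\le5u+2\log_2q\le qu=b$.

Write $[m]=\{1,\dots,m\}$. There are $V$ pairs $(i,j)$ with $i\in[p]\times[p]\times[q]$ and $j\in[b']$. Let $\iota\in\{0,\dots,V-1\}$ be the code of $(i,j)$, obtained by concatenating the binary codes of its four components. For $\alpha=(\alpha_{ij})\in\{0,1\}^V$, put
$$
a_i=\sum_{j\le b'}\alpha_{ij}4^{-j}\in[0,1/3).
$$
Draw $(i,j)$ uniformly and, independently, $U$ uniformly on $[0,1)$. Let $\xi_l$ be the $l$-th binary digit of $U$, and define
$$
Z=\frac{4\iota+2\xi_{2j}+U+a_i}{4V}.
$$
The value of $Z$ determines $(i,j)$, $\xi_{2j}$ and $U+a_i$. Its law is uniform on a set $G_\alpha\subset[0,1]$ of measure $1/4$. For $0<\gamma\le1/2$, let $Q_\alpha$ have density $1-\gamma+4\gamma\mathbb 1_{G_\alpha}$ on $[0,1]$.

**Step 2: the risk on this family.** Suppose that $\alpha_{ij}\ne\alpha'_{ij}$. Then
$$
2^{2j-1}(a_i-a_i')\equiv\tfrac12+e\pmod 1,\qquad|e|\le\tfrac16.
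$$
The digit $\xi_{2j}$ indicates the half of the circle that contains $2^{2j-1}U\bmod1$. Hence $U$ and $U+a_i-a_i'$ have the same $2j$-th digit with probability $2|e|\le1/3$. Conditionally on $(i,j)$, the variable $Z$ therefore falls outside $G_{\alpha'}$ with probability at least $2/3$.

The Varshamov–Gilbert lemma [Tsybakov, 2009] gives at least $2^{V/8}$ words at mutual Hamming distance at least $V/8$. For two such words, $G_\alpha\triangle G_{\alpha'}$ has measure at least $2\cdot\frac14\cdot\frac23\cdot\frac18=\frac1{24}$. Thus
$$
\mathrm{LC}(Q_\alpha,Q_{\alpha'})\ge\frac{2\gamma^2}9,\qquad \mathrm{KL}(Q_\alpha,\mathrm{Unif})\le\chi^2(Q_\alpha,\mathrm{Unif})=3\gamma^2.
$$
Take $\gamma^2=\min\{1/4,V/(200n)\}$. By Fano's inequality, every rule for identifying the word has average error probability at least
$$
1-\frac{3n\gamma^2+\log2}{(V/8)\log2}\ge\frac12.
$$
By the approximate triangle inequality for LC, the minimax JS risk over $\{Q_\alpha\}$ is at least $c\min\{1,V/n\}$.

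**Step 3: realization by a network.** We first allow threshold units.

*Digits.* From $t\in[0,1)$, compute $\mathbb 1\{t\ge s/v\}$ for $1\le s<v$. For $l\le\log_2v$, the $l$-th binary digit of $t$ equals
$$
\sum_{1\le s<2^l}(-1)^{s+1}\mathbb 1\{t\ge s2^{-l}\}.
$$
The remainder is $vt-\sum_{1\le s<v}\mathbb 1\{t\ge s/v\}$. All of this uses $O(v)$ units and weights, and $O(1)$ layers.

Apply this operation $2q$ times in succession to each of the $k$ latents. The first $q$ rounds give $b\ge\log_2V$ fair bits. From them we accumulate the integers $\iota$, $j$ and $i=(i_1,i_2,i_3)$, which are affine functions of the bits. The next $q$ rounds give fair bits $\xi_1,\dots,\xi_b$. As these are produced, we accumulate
$$
\sum_{l\le b}\xi_l2^{-l}\qquad\text{and}\qquad\xi_{2j}=\sum_{j'\le b'}\bigl(\xi_{2j'}-|j-j'|\bigr)_+.
$$
Each round uses $O(kv)$ units and weights.

*Table.* For $l=1,\dots,q$ in turn, compute the $p$ units
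$$
\Bigl(\sum_{s\le p}a_{(s,s',l)}\mathbb 1\{i_1=s\}+\mathbb 1\{i_2=s'\}+\mathbb 1\{i_3=l\}-2\Bigr)_+,\qquad s'\in[p],
$$
where $\mathbb 1\{i_1=s\}=(1-|i_1-s|)_+$, and similarly for the other indicators. The sum of these units over $s'$ and $l$ is $a_i$. Each value of $l$ costs $O(p)$ units, $O(p^2)$ weights and $O(1)$ layers.

*Output.* Let $t$ be the last remainder of the first latent. It is uniform and independent of all the bits. Put $U=\sum_{l\le b}\xi_l2^{-l}+2^{-b}t/\gamma$ and form $Z$. For a sufficiently large constant $M$, the output
$$
\bigl(Z-M\mathbb 1\{t\ge\gamma\}\bigr)_++\frac{(t-\gamma)_+}{1-\gamma}
$$
has law $Q_\alpha$.

Only $k+O(1)$ nonnegative values pass from one round to the next, and ReLU units can carry them. Hence no edge needs to skip a layer.

Finally, replace each threshold by a ramp of width $\eta$ made of two ReLU units. For almost every latent vector, the output is unchanged once $\eta$ is small enough. Thus every $Q_\alpha$ is a total variation limit of laws of a single ReLU architecture. For an absolute constant $C_1$, this architecture has
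$$
\text{depth}\le C_1q,\qquad\text{width}\le C_1(p+kv),\qquad\text{at most }C_1q(p^2+kv)\text{ parameters}.
$$
The JS divergence is bounded and uniformly continuous in total variation. Hence the bound of Step 2 holds for this architecture and for every architecture containing it. Additional outputs are set to zero, and additional layers copy the output.

**Step 4: choice of parameters.** Let $q$ be the largest power of two with $C_1q\le L$.

For (a), take the largest powers of two $v$ and then $p$ such that $2C_1kv\le w$ and $p\le kv$. For (b), take the largest powers of two such that $2C_1qkv\le W$ and $p^2\le kv$.

If $C_0$ is large enough, then $q\ge16$ and $v\ge2$. Since $V\asymp p^2q^2k\log v$, we get $V\gtrsim WkL\log(w/k)$ in (a) and $V\gtrsim WkL\log(W/(kL))$ in (b). $\square$

### Proof of Theorem 3

We may assume that $n$ is large. Choose $h\asymp(\log^3n/n)^{1/(2\beta+d)}$ with $1/h$ an integer. By Theorem 1, it suffices to find an architecture with
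$$
W\lesssim h^{-d}\log n,\qquad L\lesssim\log n,\qquad\Delta_{\mathcal G}\lesssim h^{2\beta}+1/n.
$$

A diffeomorphism of the cube permutes its facets and preserves opposite pairs. Precomposing $g^*$ with a symmetry of the cube does not change $P^*$. We may therefore assume that $g^*_j(y)=y_j$ whenever $y_j\in\{0,1\}$.

There is a tensor-product spline $s$ of degree $q=\lceil\beta\rceil+1$ and mesh $h$ such that $\|s-g^*\|_\infty\lesssim h^{1+\beta}$ and $\|\nabla s-\nabla g^*\|_\infty\lesssim h^\beta$ [Schumaker, 2007]. Subtract from $s_j$ the spline
$$
(1-y_j)\,s_j|_{y_j=0}+y_j\,(s_j|_{y_j=1}-1).
$$
Both bounds are preserved, and now $s_j=g_j^*$ on these two facets.

The spline $s$ is a combination of $O(h^{-d})$ functions $\prod_j(y_j-i_jh)_+^q$, $-q\le i_j<1/h$, with coefficients bounded by a power of $n$. A product of a fixed number of bounded factors can be approximated to accuracy $\eta$ in the Lipschitz norm by a ReLU network of size and depth $O(\log(1/\eta))$ [Gühring et al., 2020]. We obtain a network $g$ of the required size such that $g-s$ is bounded by $1/n$ and is $(1/n)$-Lipschitz. Only the output weights of $g$ depend on $g^*$.

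Put $e=g\circ(g^*)^{-1}-\mathrm{id}$. Then $\|e\|_\infty\lesssim h^{1+\beta}$, $\mathrm{Lip}(e)\lesssim h^\beta$, and $|e_j(x)|\le1/n$ when $x_j\in\{0,1\}$. For large $n$ we have $\mathrm{Lip}(e)\le1/2$, so $\mathrm{id}+e$ is injective. The density of $g(Y_1)$ at $x+e(x)$ is $p^*(x)/\det(\mathrm{Id}+\nabla e(x))$, where $p^*$ is the density of $P^*$. The function $p^*$ is bounded above and below and is $(\beta\wedge1)$-Hölder. Hence the two densities differ by $O(h^\beta)$ on the intersection of their supports.

Let $z\in[2/n,1-2/n]^d$. The bounds on $e$ show that $z+e(z)$ lies in the cube. The point $z$ also lies in the image of $\mathrm{id}+e$. Indeed, the map sending $x$ to the projection of $z-e(x)$ onto the cube has a fixed point. This point cannot lie on a facet, by the bound on $e_j$ there, so it satisfies $x+e(x)=z$.

Both laws therefore give mass $O(1/n)$ to the complement of the intersection of their supports. It follows that $\Delta_{\mathcal G}\lesssim h^{2\beta}+1/n$. $\square$

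## Appendix A: Technical results

### A.1. Proof of Proposition 1

We decompose the law into images of slices of the latent space, as in the stratification method of Davydov et al. [1998]. The main point is that parallel slices at a small distance have close images on average, with a bound that does not depend on the weights.

Fix $\theta$. For a type $\pi=(\sigma,I)$, let $\mathsf Y_\pi$ be the set of points of $\mathsf Y$ of that type. For $z\in\mathbb R^{I^c}$, let $\mu_{\pi,z}$ be the image of the measure $(\phi\mathbb 1_{\mathsf Y_\pi})(y_I,z)\,dy_I$ under $y_I\mapsto g_\sigma(\theta,y_I,z)$. The area formula gives
$$
\widetilde P_{\theta,\zeta}=\sum_{\pi=(\sigma,I)}T^{|I|-k}\sum_{z\in\zeta_{I^c}+T^{-1}\mathbb Z^{I^c}}\mu_{\pi,z}. \tag{9}
$$
This expression is periodic in $\zeta$. Its average over $\zeta\in[0,1/T)^k$ is the image $P^\circ$ of $\phi\mathbb 1_{\mathsf Y}\,dy$ under $g_\theta$, and $\|P^\circ-P_\theta\|\le1/n$.

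**A bounded vector field along the fibres.** Let $j\notin I$. On $\mathsf Y_\pi$, the columns indexed by $I$ span the range of $\nabla_yg_\sigma$. Thus $\partial_jg_\sigma=\sum_{i\in I}c_i\,\partial_ig_\sigma$, and the maximality of $I$ gives
$$
|c_i|=\frac{J_{\sigma,(I\setminus\{i\})\cup\{j\}}}{J_{\sigma,I}}\le1.
$$
With $e_1,\dots,e_k$ the standard basis, put $v=e_j-\sum_{i\in I}c_ie_i$. Its coordinates are bounded by one, and $(\nabla_yg_\sigma)v=0$.

Fix $i$ and $j$. Every segment of $\mathsf Y$ parallel to $e_i$ can be split into at most $B$ intervals on which the type is constant and $v_i$, when defined, is monotone. We check this under each assumption.

- Under AR, each layer splits an interval on which the earlier patterns are constant into at most $W+1$ intervals. Both $I$ and $v$ are determined by the pattern.
- Under AP, Cramer's rule shows that $v_i$ is a ratio of Pfaffian functions with denominator $J_{\sigma,I}^2$. Consider the functions $a_{\sigma,m}$, $J^2_{\sigma,I}$, $J^2_{\sigma,I}-J^2_{\sigma,I'}$ and the numerators of $\partial_iv_i$. Cut the segment at the zeros of those that do not vanish identically on it. There are $2^{O(S)}$ such functions, and each has $2^{O(S^2)}$ zeros by Lemma 2(b).

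**Stability under shifts.** Let $\nu_\pi(dx,dz)=\mu_{\pi,z}(dx)\,dz$. Take a compactly supported $C^1$ function $\chi(x,z)$ with $|\chi|\le1$, and put $G(y)=\chi(g_\sigma(\theta,y),y_{I^c})$. By the definition of $v$,
$$
\int\partial_{z_j}\chi\,d\nu_\pi=\sum_{i=1}^k\int_{\mathsf Y_\pi}\phi\,v_i\,\partial_iG\,dy.
$$
Integrate the $i$-th term by parts on each of the intervals above. On such an interval, $\phi$ is unimodal, and $v_i$ is monotone and bounded by one. The interval therefore contributes at most $6\sup\phi$, the supremum being taken over the segment. The integral of this supremum over the other $k-1$ coordinates is at most one. Hence the quantities $b_{\pi,j}=\sup_\chi|\int\partial_{z_j}\chi\,d\nu_\pi|$ satisfy
$$
\sum_{\pi:\,j\notin I}b_{\pi,j}\le6kB.
$$

Applying the definition of $b_{\pi,j}$ to translates of $\chi$ shows that a shift by $h\in\mathbb R^{I^c}$ changes $\nu_\pi$ by at most $\sum_j|h_j|b_{\pi,j}$ in norm. That is,
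$$
\int\|\mu_{\pi,z+h}-\mu_{\pi,z}\|\,dz\le\sum_{j\notin I}|h_j|\,b_{\pi,j}.
$$
Let $\zeta,\zeta'$ be independent and uniform on $[0,1/T)^k$. By (9) and Jensen's inequality,
$$
\mathbb E\|\widetilde P_{\theta,\zeta}-P^\circ\|\le\mathbb E\|\widetilde P_{\theta,\zeta}-\widetilde P_{\theta,\zeta+\zeta'}\|\le\sum_\pi\mathbb E\int\|\mu_{\pi,z}-\mu_{\pi,z+\zeta'_{I^c}}\|\,dz\le\frac{6k^2B}T\le\frac1n.
$$
Some $\zeta$ attains this bound. $\square$

### A.2. Proof of Proposition 2

Fix $y^1,\dots,y^{2n}\in\mathbb R^k$. We cover the set of vectors $(f_{\omega,\omega'}(g_\vartheta(y^i)))_{i\le2n}$. The proof for $\mathcal F$ is the same, with $g_\vartheta(y^i)$ replaced by a constant. The parameter is $u=(\omega,\omega',\vartheta)\in\mathbb R^D$, where $D=3W+2k\le5W$.

**Step 1: marked points as solutions of equations.** A *label* $\lambda$ consists of:

- an index $i\le2n$ and a pattern $\tau$;
- a choice between $\omega$ and $\omega'$, the chosen one being written $(\theta,\zeta)$;
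- a type $(\sigma,I)$ and a set $K\subseteq\{1,\dots,d\}$ with $|K|=|I|$;
- integers $z_j$, $j\notin I$, with $|z_j|\le AT+1$.

With $\lambda$ we associate $k$ equations in $y\in\mathbb R^k$:
$$
y_j=\zeta_j+z_j/T\quad(j\notin I),\qquad g_\sigma(\theta,y)_K=g_\tau(\vartheta,y^i)_K. \tag{10}
$$
Up to sign, their Jacobian determinant is the minor of $\nabla_yg_\sigma$ with rows $K$ and columns $I$. Denote this minor by $m_\lambda$; an empty minor equals one.

We add the following side conditions:

- $y\in\mathsf Y$, and $(\theta,y)$ has type $(\sigma,I)$;
- $(\vartheta,y^i)$ has pattern $\tau$;
- the coordinates of $g_\sigma(\theta,y)$ and $g_\tau(\vartheta,y^i)$ outside $K$ agree;
- $m_\lambda^2>0$, and the minors with columns $I$ and a lexicographically earlier set of rows vanish.

These form a conjunction of $e^{O(E)}$ conditions of the form $h>0$ or $h\le0$. The marked preimages of $g_\vartheta(y^i)$, for $\omega$ and for $\omega'$, correspond bijectively to the pairs $(\lambda,y)$ with index $i$ that satisfy (10) and the side conditions.

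For each $u$, the number of these pairs is at most some $N_0=e^{O(E)}$. Under AP, there are $e^{O(E)}$ labels, and each has $2^{O(S^2)}$ nondegenerate solutions by Lemma 2(b). Under AR, the system (10) is linear in $y$ and has at most one nondegenerate solution. Moreover, for fixed $u$ and $i$ the pattern $\tau$ is determined. At most $(CW)^{kL}$ patterns $\sigma$ occur, by Lemma 2(a) applied layer by layer.

**Step 2: closed conditions.** Let $\mathcal U$ be any finite set of parameters. We shall split it into $e^{O(\mathcal C)}$ classes on which the vectors of values have diameter at most $1/n$. This bounds the cardinality of every set of vectors at mutual distances greater than $1/n$. A maximal such set is then the required net.

We use a perturbation in the spirit of Warren [1968]. Over $\mathcal U$, the systems (10) have finitely many nondegenerate solutions in total. Choose $\eta>0$ so small that no side function $h$ takes a value in $(0,3\eta]$ at any of them. Replace each condition $h>0$ by $h\ge2\eta$, and each condition $h\le0$ by $h\le\eta$.

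Choose $R$ with $\mathcal U\subset\{|u|<R\}$. Let $Z_\lambda$ be the set of $(u,y)\in\mathbb R^D\times\mathbb R^k$ with $|u|\le R$ that satisfy (10) and the new conditions. This set is compact, and $m_\lambda^2\ge2\eta$ on it. Over $\mathcal U$ its fibres are exactly the original solutions, and none of the new conditions holds there with equality.

Write $J_\lambda(u,y)=J_{\sigma,I}(\theta,y)$. This function is positive on $Z_\lambda$.

**Step 3: walls.** Put $\varepsilon=e^{-kA^2}(nN_0)^{-2}$. Choose a set $\mathcal T$ of $e^{O(E)}$ positive numbers that meets every subinterval of $[0,kA^2+2]$ of length $\varepsilon$. The *walls* are the following compact sets:

1. the sphere $\{|u|=R\}$;
2. the subset of $Z_\lambda$ on which a given side condition holds with equality;
3. the set $\{(u,y)\in Z_\lambda:|y|^2=t\}$, for $t\in\mathcal T$;
4. the set $\{(u,y,y'):(u,y)\in Z_\lambda,\ (u,y')\in Z_{\lambda'},\ J_\lambda^2(u,y)=tJ_{\lambda'}^2(u,y')\}$, for $t\in\mathcal T$.

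Let $\Omega\subset\mathbb R^D$ be the union of their projections. By choosing $\mathcal T$ to avoid finitely many values, we ensure that $\Omega\cap\mathcal U=\emptyset$.

Suppose that $u,\tilde u\in\mathcal U$ lie in the same component of $\mathbb R^D\setminus\Omega$. Over this component, the projection of each $Z_\lambda$ is proper, and it is a local homeomorphism by the implicit function theorem. It is therefore a finite covering. Lifting a path from $u$ to $\tilde u$ gives a label-preserving bijection between their solutions. Along the lifted paths, neither $|y|^2$ nor any ratio $J_\lambda^2/J_{\lambda'}^2$ takes a value in $\mathcal T$.

Fix $i$. If there are no solutions with index $i$, then $f$ vanishes at both parameters. Otherwise, the minimal rank of these solutions is the same at $u$ and at $\tilde u$. Among the solutions of that rank at $u$, let $y_0$ have the smallest value of $J$.

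After multiplication by a common factor, the two sums that define $f$ have terms
$$
\frac{\phi(y)}{\max\phi}\cdot\frac{J(y_0)}{J(y)}.
$$
At $\tilde u$ we normalize in the same way, using the solution matched to $y_0$. At $u$, both factors are at most one, and the two sums add up to at least $e^{-kA^2/2}$. On passing to $\tilde u$, the first factor changes by at most $\varepsilon$ and the second by at most $\sqrt\varepsilon$. The two sums thus change by at most $2N_0\sqrt\varepsilon$ in total. Consequently, the value of $f$ changes by at most $N_0\sqrt\varepsilon\,e^{kA^2/2}=1/n$.

**Step 4: counting components.** The components that meet $\mathcal U$ are bounded. By Alexander duality, their number is at most the Betti number $b_{D-1}(\Omega)$. Apply Lemma 2(c) to the projection of the disjoint union of the walls onto $\Omega$. This gives
$$
b_{D-1}(\Omega)\le\sum_{p=1}^D\ \sum_{(\Gamma_1,\dots,\Gamma_p)}b\bigl(\Gamma_1\times_{\mathbb R^D}\dots\times_{\mathbb R^D}\Gamma_p\bigr). \tag{11}
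$$
Here the inner sum is over $p$-tuples of walls, and $b$ denotes the sum of all Betti numbers.

*Under AP*, there are $e^{O(E)}$ walls, so (11) has $e^{O(SE)}$ terms. Each fibre product is a compact set in $O(S^2)$ variables. It is defined by $2^{O(S)}$ weak inequalities, with a common chain of length $O(S^2)$ and degrees $2^{O(S)}$. By Lemma 2(b), each term is at most $2^{O(S^4)}$. The total is $e^{O(\mathcal C)}$.

*Under AR*, we count only the nonempty fibre products. A wall is specified by at most four patterns and by other data, for which there are $e^{O(E)}$ choices. Fix the other data for all $p$ walls.

A point of the fibre product has at most $D+2pk=O(Wk)$ coordinates. It determines all the patterns recursively, through the rule $\sigma_m=\mathbb 1\{a_{\sigma,m}>\eta\}$. Once the patterns of the earlier layers are fixed, those of the next layer are determined by the signs of at most $4pW$ polynomials of degree at most $L+2$ in these coordinates. Applying Lemma 2(a) to each of the $L$ layers leaves at most
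$$
(CW^2L)^{O(WkL)}=e^{O(WkL\log W)}
$$
choices of patterns. Hence (11) has $e^{O(WE)}$ nonzero terms.

Finally, the equations (10) are linear in $y$, with a nonzero determinant on $Z_\lambda$. Each fibre product is therefore homeomorphic to its projection onto $\mathbb R^D$. Substitute Cramer's formulas for the $y$-variables, multiply by even powers of the determinants, and keep the conditions $m_\lambda^2\ge2\eta$. This describes the projection by $e^{O(E)}$ weak polynomial inequalities of degree $W^{O(1)}$. By Lemma 2(b) with $\ell=0$, each term of (11) is at most $e^{O(WE)}$. The total is again $e^{O(\mathcal C)}$. $\square$

### A.3. Auxiliary results

The first lemma is a form of offset symmetrization [Liang et al., 2015].

**Lemma 1.** *Let $\mathcal H$ be a class of functions with values in $[-1,1]$. Suppose that on any $2n$ points it has a $(1/n)$-net in the maximum norm of cardinality at most $N$. Let $P_n$ be the empirical law of $n$ independent draws from $P$, and let $0<\kappa\le1$. With probability at least $1-\delta$, for all $h\in\mathcal H$,*
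$$
|(P_n-P)h|\le\kappa(P_n+P)h^2+\frac{\log(2N/\delta)+6}{\kappa n}.
$$

*Proof.* Let $Z=n\sup_h\{|(P_n-P)h|-\kappa(P_n+P)h^2\}$. Introduce an independent copy $(X_i')$ of the sample $(X_i)$ and independent random signs $\epsilon_i$. By Jensen's inequality and symmetry, $\mathbb Ee^{\kappa Z}$ is at most
$$
\mathbb E\exp\Bigl(\kappa\sup_h\Bigl\{\Bigl|\sum_i\epsilon_i\bigl(h(X_i)-h(X_i')\bigr)\Bigr|-\kappa\sum_i\bigl(h(X_i)^2+h(X_i')^2\bigr)\Bigr\}\Bigr).
$$
Condition on both samples. Passing to the net changes the supremum by at most $2+4\kappa\le6$. For real $a,b$ we have $\mathbb Ee^{\kappa\epsilon_i(a-b)}\le e^{\kappa^2(a^2+b^2)}$. Summing over the net and the two signs gives $\mathbb Ee^{\kappa Z}\le2Ne^6$. Markov's inequality completes the proof. $\square$

**Lemma 2 (known results).** *There is an absolute constant $C$ such that the following statements hold.*

*(a) [Warren, 1968] A family of $s\ge1$ polynomials on $\mathbb R^M$ of degree at most $\Delta$, where $\Delta\ge1$, takes at most $(Cs\Delta)^M$ sign vectors.*

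*(b) [Khovanskii, 1991; Zell, 1999] Consider Pfaffian functions on $\mathbb R^M$ with a common chain of length $\ell\ge0$ and degrees at most $\Delta$. Put*
$$
N=2^{\ell^2}(2M\Delta)^{C(M+\ell)}.
$$
*A system of $M$ such equations has at most $N$ nondegenerate solutions. If a compact set is defined by a conjunction of $s$ such weak inequalities, then the sum of its Betti numbers is at most $s^MN$.*

*(c) [Gabrielov et al., 2004] Let $X$ be a finite disjoint union of compact sets as in (b), and let $\Omega$ be its image under a coordinate projection. Let $X^{[p]}$ be the $p$-fold fibre product of $X$ over $\Omega$. Then, for every $q\ge0$,*
$$
b_q(\Omega)\le\sum_{p=1}^{q+1}b_{q+1-p}\bigl(X^{[p]}\bigr).
$$
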